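# Exact Disturbance-Robust Backup Control Barrier Functions: Removing the Tube Below a Disturbance Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disturbance-robust backup control barrier functions certify a state by placing a tube around its nominal backup trajectory. The tube discards states that the backup controller does protect, and the resulting constraints may be infeasible. We show when the tube can be removed. We consider additive disturbances of Euclidean norm at most $\xi$, a fixed backup controller and horizon, and backup dynamics and nondegenerate constraints with Lipschitz derivatives. A scalar Riccati equation built from the regularity constants defines a threshold $\xi^\star>0$. For $\xi<\xi^\star$, we construct differentiable barrier functions that certify exactly the states from which the backup maneuver succeeds under every disturbance. Their constraints are affine in the input and always feasible. They are evaluated by an iteration whose geometric convergence rate does not depend on the state dimension. For every $\xi$, the construction certifies at least the set given by the Gronwall or Euclidean contraction tube. The threshold is sharp in a black-box sense: for $\xi>\xi^\star$, testing membership in the exact set requires, in the worst case, a number of constraint evaluations exponential in the dimension.

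## I. Introduction

Control barrier functions (CBFs) [1] turn a safety requirement into an affine constraint on the input. With bounded inputs they need a controlled invariant set, which the backup set method [2], [3] supplies by predicting the motion under a known backup controller. Under disturbances there is a whole family of such predictions, and all of them must be safe.

Van Wijk, Coogan, Molnar, Majji and Hobbs [4] enclose this family in a norm ball tube. Their main theorem gives constraints that keep the resulting tightened set $\mathcal C_{\rm I}$ forward invariant. They note that $\mathcal C_{\rm I}$ can shrink as the horizon grows, and that their quadratic program (QP) need not be feasible. Later work adds estimation of rate-bounded disturbances [5], adaptation [6] and output feedback [7], under different uncertainty models. For disturbances known only to be bounded, mixed monotonicity [8] and robust dynamic safety margins [9] give other sufficient conditions, the latter with persistent feasibility.

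The best set that any analysis of a given backup maneuver can certify is the set $\mathcal C_\star$ of states from which it succeeds for all disturbances. For linear systems with polyhedral constraints, such sets are described by support functions [10]. For nonlinear systems, the worst disturbance solves a nonconvex problem. Robust policy CBFs [11] approximate it by sampling, which can miss the worst case. Hamilton–Jacobi methods also optimize the controller, but rely on grids [12] or learning [13]. Lew, Bonalli and Pavone [14] describe convex hulls of reachable sets exactly by a family of extremals indexed by a sphere. Their error bounds require covering that sphere, and they point out that direct optimization may stop at a local minimum.

The main contribution of this paper is a strengthening of [4, Theorem 3] that reaches $\mathcal C_\star$, together with the limit of its tractability. Under an additional regularity assumption (Assumption 2), we prove the following.

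1. For every $\xi$, constraints of the same form as in [4] keep a set between $\mathcal C_{\rm I}$ (with the Gronwall or Euclidean contraction tube) and $\mathcal C_\star$ invariant.
2. For $\xi<\xi^\star$, this set can be taken equal to $\mathcal C_\star$, with constraints that are always feasible. Each barrier function and its gradient are computed to accuracy $\varepsilon$ by $O(\log(1/\varepsilon))$ forward-backward integrations, with a certificate of global optimality.
3. For fixed regularity constants, the worst-case number of black-box constraint evaluations needed to test membership in $\mathcal C_\star$ with a small margin is independent of the dimension below $\xi^\star$, and exponential in it above $\xi^\star$.

Several ingredients are classical. Curvature estimates for reachable sets appear in [15]–[17], and the combination of logarithmic norms used below occurs in Reißig's work [15]. Riccati equations are known to govern the smoothness of value functions [18]. Our penalty has the form of the $\alpha$BB underestimator [19]. Our iteration is a conditional gradient method, whose linear convergence on strongly convex sets is studied in [20]–[22]. The feasibility argument builds on the time shift in [3], and the lower bound hides a bump in the manner of [23]. Lower bounds for the different task of approximating a whole reachable set from samples are given in [24]. What is new here is a penalty that loses no states, its global optimality certificate, and the matching of upper and lower bounds at one threshold.

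## II. Preliminaries

### A. Robust Control Barrier Conditions

We study the system
$$\dot x=f(x)+g(x)u+d,\qquad x\in\mathcal X,\quad u\in\mathcal U. \tag{1}$$
Here $\mathcal X\subseteq\mathbb R^n$ is open and convex, $\mathcal U$ is a compact convex polytope, and $f,g$ are locally Lipschitz. The disturbance belongs to $\mathcal D_\xi$, the set of measurable signals with $\|d(t)\|\le\xi$, where $\xi>0$. Norms are Euclidean, gradients are taken in $x$, and $a^+=\max\{a,0\}$. Solutions are absolutely continuous and are considered on their interval of existence. A set is *robustly invariant* if no solution leaves it, for any $d\in\mathcal D_\xi$.

Following [25], the worst-case derivative of a $C^1$ function $H$ is
$$DH(x,u)\triangleq\nabla H(x)\cdot\big(f(x)+g(x)u\big)-\xi\|\nabla H(x)\|.$$
Fix a class-$\mathcal K_\infty$ function $\alpha$. Suppose that
$$DH(x,u)\ge-\alpha\big(H(x)^+\big) \tag{2}$$
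holds almost everywhere along a solution. Then $H$ is nondecreasing whenever it is negative, so the solution cannot leave $\{H\ge0\}$.

### B. Robust Backup Sets

Let $\mathcal C_{\rm S}=\{h\ge0\}$ be the safe set, $\mathcal C_{\rm B}=\{h_{\rm b}\ge0\}\subseteq\mathcal C_{\rm S}$ the backup set, $u_{\rm b}:\mathcal X\to\mathcal U$ the backup controller, and $T>0$ the horizon. Write $F=f+gu_{\rm b}$, and let $\phi(\tau,x,d)$ be the flow of $\dot y=F(y)+d$. As in [4], this flow is assumed to exist and remain in $\mathcal X$ for all $d\in\mathcal D_\xi$, and the following holds.

**Assumption 1.** $\mathcal C_{\rm B}$ is robustly invariant under $u_{\rm b}$.

Define
$$V_\xi(\tau,x)\triangleq\min_{d\in\mathcal D_\xi}h(\phi(\tau,x,d)),$$
and define $V^{\rm b}_\xi$ likewise from $h_{\rm b}$. The exact margin and the exact set are
$$m(x)\triangleq\min\Big\{\min_{\tau\in[0,T]}V_\xi(\tau,x),\ V^{\rm b}_\xi(T,x)\Big\},\qquad \mathcal C_\star\triangleq\{m\ge0\}\subseteq\mathcal C_{\rm S}.$$
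Thus $\mathcal C_\star$ is the intersection, over all disturbances, of the sets called $\mathcal C_{\rm D}$ in [4].

A backup trajectory that lies in $\mathcal C_{\rm B}$ at time $T$ stays there. By concatenating disturbances, as in [4, Lemma 3], it follows that both $\{V_\xi^{\rm b}(T,\cdot)\ge0\}$ and $\mathcal C_\star$ are robustly invariant under $u_{\rm b}$. For the same reason, $\mathcal C_\star$ is nondecreasing in $T$.

Let $\mathcal I=[0,T]\cup\{{\rm b}\}$, and let $L_h,L_{\rm b}$ be Lipschitz constants of $h,h_{\rm b}$. The result to be improved is the following.

**Theorem 1** ([4, Lemma 1 and Theorem 3]). *Suppose $\|\phi(\tau,x,d)-\phi(\tau,x,0)\|\le\delta(\tau)$ for all $d\in\mathcal D_\xi$. Put*
$$H^0_\tau(x)=h(\phi(\tau,x,0))-L_h\delta(\tau),\qquad H^0_{\rm b}(x)=h_{\rm b}(\phi(T,x,0))-L_{\rm b}\delta(T).$$
*Then $\mathcal C_{\rm I}\triangleq\{H_i^0\ge0\ \forall i\in\mathcal I\}$ is contained in $\mathcal C_\star$. A controller satisfying the robust barrier conditions for all $H^0_i$ renders $\mathcal C_{\rm I}$ robustly invariant.*

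## III. Exact Disturbance Robustness

The tube uses only first-order bounds on the data. To remove it, we also use curvature bounds.

**Assumption 2.** There are constants $\mu,\ell\in\mathbb R$, $M\ge0$, $r>0$ and $\nu\ge1$ with the following properties. The field $F$ is $C^1$, and its Jacobian $A$ satisfies
$$-\ell\|v\|^2\le v^\top A(x)v\le\mu\|v\|^2,\qquad \|A(x)-A(x')\|\le M\|x-x'\|. \tag{3}$$
The function $h$ is $C^1$, has Lipschitz constant $L_h\ge1$, and satisfies
$$-\frac{\|x'-x\|^2}{2r}\le h(x')-h(x)-\nabla h(x)\cdot(x'-x)\le\frac{\nu\|x'-x\|^2}{2r}, \tag{4}$$
$$\|\nabla h(x)\|^2+\frac{2h(x)}{r}\ge1\quad\text{whenever }h(x)\ge0. \tag{5}$$
The same holds for $h_{\rm b}$, with $L_{\rm b}\ge1$. All bounds hold throughout $\mathcal X$.

Conditions (4) and (5) quantify the usual requirement that the gradient not vanish on the boundary. Suppose $\nabla h$ is $N$-Lipschitz and nonzero on $\{h=0\}$, and $\mathcal C_{\rm S}$ is compact. Then $c^2=\min_{\mathcal C_{\rm S}}(\|\nabla h\|^2+2Nh)$ is positive, and $h/c$ satisfies both conditions with $\nu=1$ and any $r\le c/N$. This rescaling changes neither $\mathcal C_{\rm I}$ nor $\mathcal C_\star$. Neither $\mathcal C_{\rm S}$ nor $\mathcal C_{\rm B}$ needs to be convex.

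By (3), we have $\mu+\ell\ge0$ and
$$\|\phi(\tau,x,d)-\phi(\tau,x,d')\|\le\int_0^\tau e^{\mu(\tau-s)}\|d(s)-d'(s)\|\,ds. \tag{6}$$
From now on, $\mathcal C_{\rm I}$ is formed with $\delta(\tau)=\xi\beta(\tau)$, where $\beta(\tau)\triangleq\int_0^\tau e^{\mu s}ds$. This is the Gronwall tube of [4] when $\mu$ is a Lipschitz constant of $F$, and its contraction tube when $\mu<0$.

To define the threshold, consider for $\lambda\ge0$ the equation
$$K'=M+(2\mu+\ell)K+\lambda K^2,\qquad K(0)=1/r, \tag{7}$$
whose solution is positive. Set
$$\xi^\star\triangleq\sup\{\lambda\ge0: K\text{ is finite on }[0,T]\}.$$
The equation is linear at $\lambda=0$, so $\xi^\star>0$ by continuous dependence. By comparison, $K$ is finite on $[0,T]$ for every $\lambda<\xi^\star$. The reciprocal $\rho=1/K$ solves
$$\rho'=-\lambda-(2\mu+\ell)\rho-M\rho^2,\qquad\rho(0)=r. \tag{8}$$
Solving (8) when $M=0$, and comparing with constant functions in general, gives
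$$\xi^\star=\frac{r}{\int_0^Te^{(2\mu+\ell)s}ds}\ \text{ if }M=0,\qquad \xi^\star\ge\sup_{0<\rho_0\le r}\big\{-(2\mu+\ell)\rho_0-M\rho_0^2\big\}. \tag{9}$$
In particular, if $2\mu+\ell<0$, the threshold has a positive lower bound independent of $T$. Finally, $\rho'\le-\lambda-\mu\rho$ while $\rho>0$, and integration yields
$$\lambda\beta(T)<r\qquad\text{for all }\lambda<\xi^\star. \tag{10}$$

Now fix $\zeta$ and $\lambda$ with
$$0<\zeta\le\xi,\qquad\zeta<\lambda<\xi^\star,\qquad q\triangleq\zeta/\lambda<1.$$
The number $\zeta$ is the part of the disturbance bound that will be treated exactly. For $\tau\in[0,T]$, let $\pi(s)=e^{-\ell(\tau-s)}$ and define
$$\mathcal J(x,d)\triangleq h(\phi(\tau,x,d))-\int_0^\tau\frac{\pi(s)}{2\zeta}\big(\zeta^2-\|d(s)\|^2\big)ds,\qquad W(\tau,x)\triangleq\min_{d\in\mathcal D_\zeta}\mathcal J(x,d). \tag{11}$$
The minimum is attained, as are the others in this paper. Indeed, $\mathcal D_\zeta$ is weakly compact in $L^2(0,\tau)$, the flow is weakly continuous in $d$, and the penalty is convex. The penalty vanishes for disturbances of full magnitude. We will show that it smooths the worst-case value without changing its sign.

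Define $W^{\rm b}$ in the same way from $h_{\rm b}$. Lemmas 1–4 apply to it unchanged.

A *sweep* at $d\in\mathcal D_\zeta$ integrates $y(s)=\phi(s,x,d)$ forward, and then integrates
$$\dot p=-A(y)^\top p,\qquad p(\tau)=\nabla h(y(\tau))$$
backward. It returns
$$w\triangleq\max\{\|p\|,\pi\},\qquad \hat d\triangleq-\zeta p/w,\qquad G(d)\triangleq\int_0^\tau\big[Q_s(d)-Q_s(\hat d)\big]ds,$$
where $Q_s(a)=p(s)\cdot a+\pi(s)\|a\|^2/(2\zeta)$. From (3),
$$\dot w\le\ell w\ \text{ a.e.},\qquad \|p(s)\|\ge\pi(s)\|p(\tau)\|,\qquad w(s)\le L_he^{\mu(\tau-s)}. \tag{12}$$
Since $(w-\pi)(\zeta^2-\|\hat d\|^2)=0$, completing the square gives, for $\|a\|\le\zeta$,
$$Q_s(a)-Q_s(\hat d)=\frac{w}{2\zeta}\|a-\hat d\|^2+\frac{w-\pi}{2\zeta}\big(\zeta^2-\|a\|^2\big)\ge\frac{w}{2\zeta}\|a-\hat d\|^2. \tag{13}$$
We write $\|v\|_w^2=\int_0^\tau w\|v\|^2ds$, so that $G(d)\ge\|d-\hat d\|_w^2/(2\zeta)$.

The first lemma compares the swept trajectory with every other trajectory, however distant.

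**Lemma 1.** *Let $p,w,Q_s$ come from a sweep at $(x,d)$. For all $x'\in\mathcal X$ and $d'\in\mathcal D_\zeta$,*
$$\mathcal J(x',d')-\mathcal J(x,d)=p(0)\cdot(x'-x)+\int_0^\tau\big[Q_s(d')-Q_s(d)\big]ds+\mathcal R,$$
*where $-\mathcal E/2\le\mathcal R\le\nu\mathcal E/2$, with*
$$\mathcal E=C_0\|x'-x\|^2+\frac q\zeta\|d'-d\|_w^2,\qquad C_0=L_h\max_{\sigma\in[0,T]}K(\sigma)e^{\mu\sigma}.$$

*Proof.* Put $y'=\phi(\cdot,x',d')$ and $e=y'-y$. Integrating the derivative of $p\cdot e$ gives the identity, with
$$\mathcal R=h(y'(\tau))-h(y(\tau))-p(\tau)\cdot e(\tau)+\int_0^\tau p\cdot\big(F(y')-F(y)-A(y)e\big)ds.$$
By (3), (4) and convexity of $\mathcal X$, we have $-S/2\le\mathcal R\le\nu S/2$, where
$$S=\frac1r\|e(\tau)\|^2+M\int_0^\tau w\|e\|^2ds.$$
Let $E(s)=K(\tau-s)w(s)\|e(s)\|^2$. Using (3), (12) and (7), almost everywhere
$$\begin{aligned}\dot E&\le w\Big[\big(-K'+(2\mu+\ell)K\big)\|e\|^2+2K\|e\|\,\|d'-d\|\Big]\\&=w\Big[-M\|e\|^2-\lambda K^2\|e\|^2+2K\|e\|\,\|d'-d\|\Big]\\&\le w\Big[-M\|e\|^2+\lambda^{-1}\|d'-d\|^2\Big].\end{aligned}$$
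We have $E(\tau)\ge\|e(\tau)\|^2/r$ because $w(\tau)\ge1$, and $E(0)\le C_0\|x'-x\|^2$ by (12). Integration gives $S\le\mathcal E$. ∎

Because $q<1$, the quadratic gain in (13) outweighs the loss in Lemma 1. A single sweep therefore bounds the global minimum.

**Lemma 2.** *For every $d\in\mathcal D_\zeta$,*
$$\mathcal J(x,d)-\frac{G(d)}{1-q}\le W(\tau,x)\le\mathcal J(x,d). \tag{14}$$
*Let $d_0=0$, $d_{k+1}=d_k+(\hat d_k-d_k)/(2\nu)$ and $\kappa=1-(1-q)/(4\nu)$. Then*
$$\mathcal J(x,d_k)-W(\tau,x)\le L_hr\kappa^k,\qquad G(d_k)\le4\nu L_hr\kappa^k. \tag{15}$$
*The minimizer $d^*$ in (11) is unique and satisfies $d^*=\hat d^*$. The corresponding costates satisfy $\|p_k(0)-p^*(0)\|\le C\kappa^{k/2}$, where $C$ depends only on $T,\zeta,\lambda$ and the constants in Assumption 2.*

*Proof.* Take $x'=x$ in Lemma 1 and apply (13):
$$\mathcal J(x,d')-\mathcal J(x,d)\ge-G(d)+\frac1{2\zeta}\|d'-\hat d\|_w^2-\frac q{2\zeta}\|d'-d\|_w^2. \tag{16}$$
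Since
$$\|d'-d\|_w^2\le q^{-1}\|d'-\hat d\|_w^2+(1-q)^{-1}\|\hat d-d\|_w^2,$$
the right side of (16) is at least $-G-qG/(1-q)=-G/(1-q)$. This proves (14).

Now take $d'=d+(\hat d-d)/(2\nu)\in\mathcal D_\zeta$. Convexity of $Q_s$ and the upper bound in Lemma 1 give
$$\mathcal J(x,d')-\mathcal J(x,d)\le-\frac{G}{2\nu}+\frac{q}{8\nu\zeta}\|\hat d-d\|_w^2\le-\frac{G}{4\nu}. \tag{17}$$
By (14) and (17), each step multiplies $\mathcal J-W$ by at most $\kappa$, and $G\le4\nu(\mathcal J-W)$. The penalty term of $\mathcal J$ is smallest at $d=0$. Hence (6) and (10) give $\mathcal J(x,0)-W\le L_h\zeta\beta(\tau)\le L_hr$, which proves (15).

At a minimizer $d^*$, (17) forces $G=0$, so $d^*=\hat d^*$. Then (16) reads
$$\mathcal J(x,d')-W\ge\frac{1-q}{2\zeta}\|d'-d^*\|_{w^*}^2.$$
This gives uniqueness. Since $w^*\ge\min\{1,e^{-\ell T}\}$, it also gives $\|d_k-d^*\|_{L^2}=O(\kappa^{k/2})$. By (6), the trajectories converge uniformly at that rate. The costates do too, by Gronwall's inequality, because $A$ and $\nabla h$ are Lipschitz. ∎

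Here and below we use an elementary fact. If a function on $\mathcal X$ has first-order Taylor remainders bounded by $C\|x'-x\|^2$, its gradient is $6C$-Lipschitz. To see this, compare the expansions among nearby points $x$, $x'$ and $x'+v$ with $\|v\|=\|x'-x\|$, and use convexity of $\mathcal X$.

**Lemma 3.** *The function $W$ is $C^1$ on $[0,T]\times\mathcal X$. Its gradient $\nabla W=p^*(0)$ is Lipschitz in $x$, and*
$$\partial_\tau W\le\nabla W\cdot F-\zeta\|\nabla W\|,\qquad|\partial_\tau W|\le L_he^{\mu\tau}\big(\|F\|+\zeta\big). \tag{18}$$

*Proof.* Apply Lemma 1 at $(x,d^*)$. For a lower bound on $W(\tau,x')$, use (13) and $q<1$. For an upper bound, take $d'=d^*$. The result is
$$-\frac{C_0}2\|x'-x\|^2\le W(\tau,x')-W(\tau,x)-p^*(0)\cdot(x'-x)\le\frac{\nu C_0}2\|x'-x\|^2. \tag{19}$$
Thus $\nabla W=p^*(0)$ is Lipschitz in $x$, uniformly in $\tau$.

The weight $\pi$ depends only on the time to go, so dynamic programming gives
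$$W(\tau+\theta,x)=\min_{d\in\mathcal D_\zeta}\Big\{W(\tau,\phi(\theta,x,d))-\int_0^\theta\frac{e^{-\ell(\tau+\theta-s)}}{2\zeta}(\zeta^2-\|d\|^2)\,ds\Big\}.$$
Substitute $\phi(\theta,x,d)=x+\theta F(x)+\int_0^\theta d+O(\theta^2)$ and use (19). This gives
$$W(\tau+\theta,x)-W(\tau,x)=\theta\,(\nabla W\cdot F+P)+O(\theta^2),$$
$$P\triangleq\min_{\|a\|\le\zeta}\Big\{\nabla W\cdot a-\frac{e^{-\ell\tau}}{2\zeta}(\zeta^2-\|a\|^2)\Big\},$$
uniformly in $\tau$ and locally uniformly in $x$. Hence $W$ is jointly continuous. So is $\nabla W$, which by (19) is a locally uniform limit of difference quotients. It follows that $\partial_\tau W=\nabla W\cdot F+P$ exists and is continuous.

Restricting to $\|a\|=\zeta$ gives $P\le-\zeta\|\nabla W\|$. The inequality
$$(\zeta^2-\|a\|^2)/(2\zeta)\le\zeta-\|a\| \tag{20}$$
and (12) give $P\ge-\zeta L_he^{\mu\tau}$. Together with $\|\nabla W\|\le L_he^{\mu\tau}$, these bounds prove (18). ∎

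Next we show that the penalty loses no states.

**Lemma 4.** *For all $\tau\in[0,T]$ and $x\in\mathcal X$,*
$$h(\phi(\tau,x,0))-L_h\zeta\beta(\tau)\le W(\tau,x)\le V_\zeta(\tau,x). \tag{21}$$
*Wherever $V_\zeta\ge0$, one has $W\ge(1-q)V_\zeta$. In particular, $W\ge0$ if and only if $V_\zeta\ge0$. Moreover, $\nabla W\ne0$ wherever $W=0$.*

*Proof.* The upper bound holds because the penalty is nonpositive. By (6), (20) and $\pi(s)\le L_he^{\mu(\tau-s)}$,
$$\mathcal J(x,d)\ge h(\phi(\tau,x,0))-\int_0^\tau L_he^{\mu(\tau-s)}\big[\|d\|+(\zeta-\|d\|)\big]ds,$$
which is the lower bound.

Suppose $V_\zeta(\tau,x)\ge0$. Let $z=\phi(\tau,x,d^*)$ and $\sigma=\min\{1,\|\nabla h(z)\|\}$. Then $h(z)\ge V_\zeta\ge0$, so (5) gives $1-\sigma^2\le2h(z)/r$. By $d^*=\hat d^*$ and (12),
$$\|d^*\|=\zeta\min\{1,\|p^*\|/\pi\}\ge\zeta\sigma.$$
Also, $\zeta\int_0^\tau\pi\le\zeta\beta(T)\le qr$ by (10). Therefore
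$$W\ge h(z)-\frac{qr}2(1-\sigma^2)\ge(1-q)h(z)\ge(1-q)V_\zeta.$$
If $W=0$, then $V_\zeta\ge0$, and this chain forces $h(z)=0$. Thus $\|\nabla h(z)\|\ge1$ by (5), and $p^*(0)\ne0$ by (12). ∎

We can now define the barrier functions. A tube is used only for the excess $\xi-\zeta$:
$$H_\tau(x)\triangleq W(\tau,x)-L_h(\xi-\zeta)\beta(\tau),\qquad H_{\rm b}(x)\triangleq W^{\rm b}(T,x)-L_{\rm b}(\xi-\zeta)\beta(T),$$
$$\mathcal C_\zeta\triangleq\{x\in\mathcal X:H_i(x)\ge0\ \ \forall i\in\mathcal I\}.$$
By (21), the functions of Theorem 1 are recovered as $\zeta\to0$.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) For any $\xi>0$ and any $\zeta\in(0,\xi]$ with $\zeta<\xi^\star$,*
$$\mathcal C_{\rm I}\subseteq\mathcal C_\zeta\subseteq\mathcal C_\star\subseteq\mathcal C_{\rm S}.$$
*A solution of (1) that starts in $\mathcal C_\zeta$ stays there if, for almost every $t$,*
$$DH_i(x,u)\ge-\alpha\big(H_i(x)^+\big)\qquad\forall i\in\mathcal I. \tag{22}$$

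*(b) If $\xi<\xi^\star$ and $\zeta=\xi$, then $\mathcal C_\zeta=\mathcal C_\star$. In this case the conclusion of (a) holds under the weaker constraints*
$$DH_i(x,u)\ge\min\big\{0,DH_i(x,u_{\rm b}(x))\big\}-\alpha\big(H_i(x)^+\big)\qquad\forall i\in\mathcal I, \tag{23}$$
*which $u=u_{\rm b}(x)$ satisfies at every $x\in\mathcal X$. Conversely, any locally Lipschitz controller that renders $\mathcal C_\star$ robustly invariant satisfies the $i$-th constraint at every $x\in\mathcal C_\star$ with $H_i(x)=0$.*

*Proof.* (a) The lower bound in (21) gives $H_i\ge H_i^0$, so $\mathcal C_{\rm I}\subseteq\mathcal C_\zeta$. Comparing $d\in\mathcal D_\xi$ with $(\zeta/\xi)d\in\mathcal D_\zeta$ in (6) gives
$$V_\xi(\tau,x)\ge V_\zeta(\tau,x)-L_h(\xi-\zeta)\beta(\tau)\ge H_\tau(x).$$
The same holds for $h_{\rm b}$, so $\mathcal C_\zeta\subseteq\mathcal C_\star$. Each $H_i$ is $C^1$ by Lemma 3, and invariance follows from (2).

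(b) The equality of sets follows from Lemma 4, and $u_{\rm b}$ satisfies (23) by inspection.

For the converse, start at $x$ and apply the constant disturbance $-\xi\nabla H_i(x)/\|\nabla H_i(x)\|$. The initial derivative of $H_i$ equals $DH_i$, and invariance forces it to be nonnegative. The same argument applies to $u_{\rm b}$ and the robustly invariant set $\{H_{\rm b}\ge0\}=\{V_\xi^{\rm b}(T,\cdot)\ge0\}$. It gives
$$DH_{\rm b}(x,u_{\rm b}(x))\ge0\qquad\text{whenever }H_{\rm b}(x)=0. \tag{24}$$

Now let $x(t)$ start in $\mathcal C_\star$ and satisfy (23). We first show that $H_{\rm b}(x(t))\ge0$. Otherwise, there is a time $t_0$ at which $H_{\rm b}(x(t))$ is zero and immediately after which it is negative. By Lemma 4, $\nabla H_{\rm b}(x(t_0))\ne0$. Hence every $x$ near $x(t_0)$ lies within a constant multiple of $|H_{\rm b}(x)|$ of the zero set of $H_{\rm b}$. The left side of (24) equals $\nabla H_{\rm b}\cdot F-\xi\|\nabla H_{\rm b}\|$, which is locally Lipschitz by Lemma 3. It is therefore at least $-C|H_{\rm b}(x)|$ near $x(t_0)$.

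By (23), the function $v(t)=-H_{\rm b}(x(t))$ then satisfies $\dot v\le Cv$ just after $t_0$, with $v(t_0)=0$. Gronwall's inequality gives $v\le0$, a contradiction. Since $\mathcal C_{\rm B}\subseteq\mathcal C_{\rm S}$, Lemma 4 now also gives $W(T,x(t))\ge0$ for all $t$.

It remains to treat $\omega(t)=\min_{\tau\in[0,T]}W(\tau,x(t))$, which is locally absolutely continuous. Take a time $t$ at which $\omega(t)<0$, both $\omega$ and $x$ are differentiable, and (1) and (23) hold. Let $\tau^*$ attain the minimum. Then $\tau^*<T$, so $\partial_\tau W(\tau^*,x(t))\ge0$. By (18), $DH_{\tau^*}(x,u_{\rm b}(x))\ge0$, and (23) becomes $DH_{\tau^*}(x,u)\ge0$.

The function $H_{\tau^*}(x(\cdot))-\omega(\cdot)$ has a minimum at $t$. Hence
$$\dot\omega(t)=\nabla H_{\tau^*}\cdot\dot x\ge DH_{\tau^*}(x,u)\ge0.$$
Thus $\dot\omega\ge0$ almost everywhere on $\{\omega<0\}$, and $\omega$ never becomes negative. ∎

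For $\xi<\xi^\star$, a primary input $u_{\rm p}$ is filtered by
$$u_{\rm safe}(x)=\operatorname*{argmin}_{u\in\mathcal U}\ \tfrac12\|u-u_{\rm p}\|^2\quad\text{subject to (23)}. \tag{QP}$$
As in [4], there is one affine constraint for each prediction time and one terminal constraint. The added cost is that each constraint needs its own sweeps.

**Remark 1.** The feasible set of (QP) is nonempty, compact and convex, and has closed graph in $x$. The Krasovskii regularization of $u_{\rm safe}$ therefore still satisfies (23). Its closed-loop solutions exist locally, and Theorem 2 covers all of them, even where $u_{\rm safe}$ is discontinuous.

We next show that the threshold cannot be raised using only the constants of Assumption 2. An *$\varepsilon$-membership test* must accept $x$ if $m(x)\ge\varepsilon$, and reject it if $x\notin\mathcal C_\star$. It knows $F$ and all the constants, and may solve differential equations at no cost. It accesses $h$ and $h_{\rm b}$ through *queries*, each returning their values and gradients at one point.

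**Theorem 3.** *Fix $\xi,T,\mu,\ell,M,r,\nu$, and consider instances satisfying Assumptions 1 and 2.*

*(a) If $\xi<\xi^\star$, there is a deterministic $\varepsilon$-membership test using $O(\varepsilon^{-1}\log\varepsilon^{-1})$ sweeps, each making one query. The implied constant depends on the fixed data and on bounds for $L_h$, $L_{\rm b}$ and $\|F(x)\|$, but not on $n$.*

*(b) Suppose $\xi>\xi^\star$, and either $\mu+\ell>0$ or $M=0$. There are $\varepsilon>0$ and bounds for $L_h$, $L_{\rm b}$ and $\|F(x)\|$, all independent of $n\ge2$, for which every randomized $\varepsilon$-membership test with success probability at least $2/3$ needs at least $\frac13e^{(n-1)/8}$ queries in the worst case.*

The side condition in (b) excludes only a redundant case. If $\mu+\ell=0$, the symmetric part of $A$ is constant, so $F$ is affine and one can take $M=0$.

*Proof.* (a) Take $\zeta=\xi$. By (18), $W(\cdot,x)$ has Lipschitz constant $\Lambda=L_he^{\mu^+T}(\|F(x)\|+\xi)$. Choose a grid on $[0,T]$ with spacing $\Delta\le(1-q)\varepsilon/(4\Lambda)$. At each grid point, and for the terminal constraint, iterate until $G\le(1-q)^2\varepsilon/4$. By (15), each of these takes $O(\log\varepsilon^{-1})$ sweeps.

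Let $\underline m(x)$ be the least of the resulting lower bounds (14), minus $\Lambda\Delta$. Then
$$\min_iH_i(x)-\tfrac12(1-q)\varepsilon\le\underline m(x)\le\min_iH_i(x)\le m(x).$$
If $m(x)\ge\varepsilon$, Lemma 4 gives $\min_iH_i(x)\ge(1-q)\varepsilon$. The test therefore accepts exactly when $\underline m(x)>0$.

(b) We build a system that has a worst-case trajectory in every transverse direction, and hide a dent in the backup set at the end of one of them.

*Step 1: the system.* For $\lambda=\xi>\xi^\star$, strict comparison shows that the solution of (8) reaches zero before time $T$. It crosses zero with slope $-\xi$, so this persists under small changes of the parameters. Choose $r'>r$, $\mu'=\mu-\eta$ and $\ell'=\ell-\eta$ so that the solution $K$ of (7), with these parameters and $\lambda=\xi$, blows up at a time $\sigma_0<T$. Here $\eta=0$ if $M=0$, and $0<\eta\le(\mu+\ell)/2$ otherwise.

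Choose $\varrho>0$ with $M\varrho\le2\eta$. For $y\in\mathbb R^{n-1}$, let
$$\Psi(y)=\int_0^{\|y\|}\min\{t,(2\varrho-t)^+\}\,dt.$$
This function is bounded, nondecreasing in $\|y\|$, and equal to $\|y\|^2/2$ near zero. Its gradient is $1$-Lipschitz, bounded by $\varrho$, and zero for $\|y\|\ge2\varrho$. On $\mathcal X=\mathbb R\times\mathbb R^{n-1}$, take $u_{\rm b}=0$ and
$$F(z,y)=\big(c_0-\ell'z-M\Psi(y),\ \mu'y\big),\qquad h=z+c_1,\qquad h^0_{\rm b}=z-\Psi(y)/r'.$$
The constants $c_0,c_1$ are fixed in Step 3. The diagonal entries of the Jacobian lie in $[-\ell+\eta,\mu-\eta]$, and the off-diagonal part of its symmetrization has norm at most $\eta$. Thus (3) holds.

*Step 2: worst-case trajectories leave the axis.* Start at $x=(z_0,0)$, write $d=(d_z,d_y)$, and now let $\pi(s)=e^{-\ell'(T-s)}$. Then
$$h^0_{\rm b}(\phi(T,x,d))=e^{-\ell'T}z_0+c_0\int_0^T\pi\,ds+\Gamma(d),$$
$$\Gamma(d)=\int_0^T\pi\big(d_z-M\Psi(y)\big)ds-\frac{\Psi(y(T))}{r'}.$$
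For any unit vector $v$, replacing $d_y$ by $\|d_y\|v$ does not decrease $\|y(s)\|$, so it does not increase $\Gamma$. The minimization therefore reduces to a planar problem that does not involve $n$, $c_0$ or $z_0$. Fix a planar minimizer $(d_z^*,a^*)$ with $a^*\ge0$. Then $(d_z^*,a^*v)$ minimizes $\Gamma$ for every $v$.

We claim that $a^*$ is not almost everywhere zero. If $d_y=0$, then $\Gamma\ge-\xi\int_0^T\pi$. To do better, consider the scalar system $\dot Y=\mu'Y+a$ with $Y(0)=0$, and the quadratic form
$$\mathcal Q(a)=\int_0^T\pi\Big(\frac{a^2}\xi-MY^2\Big)ds-\frac{Y(T)^2}{r'}.$$
For $s_1\in(T-\sigma_0,T)$, choose $a$ so that $Y=s/s_1$ on $[0,s_1]$, and set $a=\xi K(T-s)Y$ on $[s_1,T]$. On the second interval, (7) gives
$$\frac d{ds}\big(\pi K(T-s)Y^2\big)=\pi\Big(\frac{a^2}\xi-MY^2\Big).$$
Hence $\mathcal Q(a)\le C-\pi(s_1)K(T-s_1)$, where $C$ stays bounded as $s_1\downarrow T-\sigma_0>0$. So $\mathcal Q(a)<0$ for some bounded $a$. For small $\theta>0$, the disturbance $d=(-\sqrt{\xi^2-\theta^2a^2},\ \theta av)$ is admissible, and
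$$\Gamma(d)=-\xi\int_0^T\pi\,ds+\frac{\theta^2}2\mathcal Q(a)+O(\theta^4)<-\xi\int_0^T\pi\,ds.$$
This proves the claim. The minimizer in direction $v$ thus ends at $y(T)=R_0v$, with $R_0>0$ independent of $n$ and $v$.

*Step 3: the dents.* Let $\chi(y)=\big((1-9\|y\|^2/R_0^2)^+\big)^2$, and define
$$h^v_{\rm b}(z,y)=h^0_{\rm b}(z,y)-2\varepsilon\chi(y-R_0v).$$
Choose $\varepsilon>0$, independently of $n$, so that $2\varepsilon\nabla\chi$ is $(1/r-1/r')$-Lipschitz. Then $h$, $h_{\rm b}^0$ and every $h_{\rm b}^v$ satisfy (4). They satisfy (5) because their $z$-derivative is $1$.

Each backup function has the form $z-\Theta(y)$ with $\Theta\ge0$. The quantities $\Theta$, $\|\nabla\Theta\|$ and $|y\cdot\nabla\Theta|$ are bounded independently of $n$ and $v$. On the zero set of such a function, its derivative along $F+d$ is therefore at least $c_0-C$. Taking $c_0>C$ ensures Assumption 1.

Choose $z_0$ so that $V^{\rm b}_\xi(T,x)=\varepsilon$ for $h^0_{\rm b}$. Then choose $c_1\ge0$ so that $h\ge\varepsilon$ along all backup trajectories from $x$ on $[0,T]$. We have $\mathcal C_{\rm B}\subseteq\{z\ge0\}\subseteq\mathcal C_{\rm S}$, and none of these choices depends on $n$. Now $m(x)=\varepsilon$ for $h_{\rm b}^0$, whereas Step 2 gives $m(x)\le-\varepsilon$ for every $h^v_{\rm b}$.

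*Step 4: counting.* By Hoeffding's inequality, at most a fraction $e^{-(n-1)/8}$ of the points of $\{\pm(n-1)^{-1/2}\}^{n-1}$ lie at distance less than $1$ from a given one. Greedy selection gives a set $\mathcal V$ of at least $e^{(n-1)/8}$ unit vectors at mutual distance at least $1$. Their dents have disjoint supports.

Run a test that makes at most $N$ queries on the instance $h^0_{\rm b}$. For some $v\in\mathcal V$, it queries the support of that dent with probability at most $N/|\mathcal V|$. Unless it does so, it behaves identically on $h^v_{\rm b}$. The two acceptance probabilities must differ by at least $1/3$, so $N\ge|\mathcal V|/3$. ∎

**Remark 2.** For $\xi<\xi^\star$, the bound $\underline m$ also safeguards a version of (QP) with finitely many constraints and sweeps. Apply its output while $\underline m(x)>0$, and apply $u_{\rm b}$ otherwise. A solution leaving $\mathcal C_\star$ would follow the backup flow from its last time in that set, which is impossible. The switch is never triggered where $m(x)\ge\varepsilon$. Errors from numerical integration are not treated here.

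## IV. Examples

We check the hypotheses analytically for the rigid spacecraft of [4],
$$\dot\omega=J^{-1}(-\omega\times J\omega+u)+d,$$
where the inertia matrix $J$ has extreme eigenvalues $j_{\min}$ and $j_{\max}$. After rescaling, the constraint functions are
$$h=\frac{\omega_{\max}^2-\|\omega\|^2}{2\omega_{\max}},\qquad h_{\rm b}=\frac{\gamma-\frac12\omega^\top J\omega}{\sqrt{2\gamma j_{\min}}}.$$
Let $\mathcal X$ be the open ball of radius $R>\omega_{\max}$ about the origin. We assume that $\mathcal U$ contains the backup torques used below.

Put $r=\sqrt{2\gamma j_{\min}}/j_{\max}$. The inclusion $\mathcal C_{\rm B}\subseteq\mathcal C_{\rm S}$ gives $r\le\omega_{\max}$. Together with $\|J\omega\|^2\ge j_{\min}\,\omega^\top J\omega$, this shows that both functions satisfy (4) and (5) with $\nu=1$.

### A. Backup with Gyroscopic Cancellation

The backup law of [4] gives $F=-k\omega$. Thus $\mu=-k$, $\ell=k$ and $M=0$, and (9) yields
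$$\xi^\star=\frac{kr}{1-e^{-kT}}>kr.$$
The gain condition imposed in [4] to obtain Assumption 1 is exactly $\xi<kr$. Under that condition, Theorem 2(b) applies for every horizon.

The gain over the tube can be the whole safe set. Take the data of [4], namely $J={\rm diag}(12,12,5)$, $\gamma=2$, $\omega_{\max}=1$ and $\xi=0.1$, and choose $k=0.3$ and $T=8$. Then $\xi\beta(T)>0.3$. The unscaled backup function is at most $2$, and its Lipschitz constant is at least $\sqrt{48}$, even on $\mathcal C_{\rm B}$ alone. Since $0.3\sqrt{48}>2$, the set $\mathcal C_{\rm I}$ is empty.

In contrast, every backup trajectory from $\mathcal C_{\rm S}$ stays in $\mathcal C_{\rm S}$ and ends with
$$\|\omega\|\le e^{-kT}+\xi\beta(T)<0.4<\sqrt{2\gamma/j_{\max}}.$$
It therefore ends in $\mathcal C_{\rm B}$, and Theorem 2(b) certifies all of $\mathcal C_{\rm S}$.

### B. Backup with Pure Damping

The law $u_{\rm b}=-kJ\omega$ leaves the closed loop nonlinear. In principal axes,
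$$F(\omega)=-k\omega+(a_1\omega_2\omega_3,\ a_2\omega_3\omega_1,\ a_3\omega_1\omega_2),$$
where $|a_i|\le1$ by the triangle inequalities for moments of inertia. The Jacobian of the quadratic term is linear in $\omega$ and has Frobenius norm at most $\sqrt2\|\omega\|$. We may therefore take $M=\sqrt2$, $\mu=-k+\sqrt2R$ and $\ell=k+\sqrt2R$.

Suppose that
$$k>\xi/r+\sqrt2\,(3R+r).$$
Then (9) with $\rho_0=r$ gives $\xi<\xi^\star$ for every $T$. The ball $\mathcal X$ is robustly invariant because $\mu R+\xi<0$. On the boundary of $\mathcal C_{\rm B}$, the rotational energy has derivative at most $-2k\gamma+\xi\sqrt{2\gamma j_{\max}}<0$, so Assumption 1 holds. Theorem 2(b) thus gives the exact set for this nonlinear loop, at every horizon.

## V. Conclusions

For additive disturbances bounded in the Euclidean norm, and under the regularity bounds of Assumption 2, the tube in disturbance-robust backup CBFs can be removed whenever $\xi<\xi^\star$. The resulting filter is always feasible and keeps the exact set of the given backup maneuver invariant. For larger disturbances the construction still contains the tube-based set, but we claim neither exactness nor feasibility there. Above the threshold, black-box membership testing is exponentially hard in the worst case. This does not rule out efficient methods for particular structured systems, and the case $\xi=\xi^\star$ is not settled here.
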